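\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large A Three-Barrier Proof of Consistency for\\ Missingness-Adaptive Factor Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Missingness-Adaptive Thresholding Estimator (MATE) of Zeng, Zeng and Zhu counts the eigenvalues of an incomplete sample covariance matrix that exceed the noise edge by a margin $\epsilon_n$. Its consistency for every vanishing $\epsilon_n\gg n^{-2/3}$ rests on sharp edge estimates, whose existing proofs require local laws or the enumeration of long paths. This paper gives a short, self-contained proof. We add the rows of the data one at a time and follow three real points above the spectrum. Their first and second differences control the error of the next step, so that one stopping-time argument suffices. The only estimate quoted is the standard fourth-moment bound for quadratic forms. The same proof covers homogeneous, feature-specific and sample-specific missingness, and factors below, at and above the identification threshold.
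\end{abstract}

\section{Introduction}\label{intro}

A common way to select the number of factors in high dimensions is to count the sample eigenvalues that lie above the noise spectrum. Missing entries move the edge of that spectrum, and the cutoff must move with it. \citet{ZZZ} introduced MATE for this purpose. Their main result, stated as Theorems 3.1--3.3 for three patterns of missingness, is that MATE recovers the number $r_1$ of identifiable factors whenever its margin satisfies $\epsilon_n\to0$ and $n^{2/3}\epsilon_n\to\infty$. They deduce the homogeneous case from two spectral facts taken as known, and omit the other cases as similar. The first fact is that $r_1$ eigenvalues separate from the edge \citep{BBP,BS06,BY12}. The second is that the next eigenvalue exceeds the edge by at most $O_p(n^{-2/3})$. These facts contain the whole difficulty. In the second, even a logarithmic loss would exclude admissible margins, and exact Gaussian formulas are unavailable because masked entries are not Gaussian.

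Existing proofs of such edge estimates are of two kinds. Combinatorial proofs count paths whose length grows as a power of $n$; see \citet{FS10} for the null case and \citet{FP09} for diagonal spikes. Analytic proofs first establish a local law for the complex resolvent \citep{BKYY,KY17,DY21}. This locates the eigenvalues up to a small power of $n$, and a further argument removes the loss. The recent proofs of the Tracy--Widom law by \citet{CL26} and \citet{MFM26} also take a local law as input.

A more elementary tool is the barrier method of \citet{BSS}, which \citet{SV13} adapted to random rank-one updates. \citet{CT18} refined it to find the limits of the extreme eigenvalues, and asked whether it can reach the Tracy--Widom scale. Theirs is the closest work to this paper. A barrier is also a discrete analogue of the characteristics used, together with stopping times, by \citet{HL16}, \citet{vSW19} and \citet{AH20}.

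This paper makes two contributions. First, we show that the barrier method reaches the scale $n^{-2/3}$ for the upper bound, without loss, if three barriers are followed together. The step that we believe to be new is Lemma~\ref{three}, a short deterministic inequality by which the three barriers control their own errors. Second, we obtain from it all three consistency theorems, with overestimation and underestimation excluded by the same calculation. The proof uses no local law, path counting or comparison with a Gaussian ensemble. It does not assume the Marchenko--Pastur law or the phase transition for spikes.

\paragraph{Organization} Section~\ref{model} describes the model and the thresholds. Section~\ref{results} states the consistency theorems and the barrier estimate behind them. Section~\ref{conclusion} discusses their scope. The Appendix contains all proofs.

\section{Model setting}\label{model}

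\paragraph{Notations} Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a symmetric matrix $A$, the eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $N(A,x)$ is the number of them that exceed $x$. The symbol $\preceq$ is the positive semidefinite order. Positive constants $c,C$ do not depend on $n$ and may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. For a random variable, $\|\xi\|_4=(\EE\xi^4)^{1/4}$.

\subsection{High-dimensional factor model}

The data matrix $X\in\RR^{d\times n}$ has independent columns $\Lambda f_j+\varepsilon_j$, where $\Lambda$ has rank $r$, and $f_j\sim\mathcal N(0,I_r)$ and $\varepsilon_j\sim\mathcal N(0,\Sigma_\varepsilon)$ are independent. Thus $X=\Sigma^{1/2}Y$, where $\Sigma=\Lambda\Lambda^\top+\Sigma_\varepsilon$ and $Y=[y_{ij}]$ has independent standard normal entries.

\begin{assumption}\label{as:dim}
The rank $r$ is fixed, and $d/n\to\gamma\in(0,\infty)$.
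\end{assumption}

\begin{assumption}\label{as:diag}
The matrices $\Sigma$ and $\Sigma_\varepsilon=\diag(\sigma_1^2,\dots,\sigma_d^2)$ are diagonal, and $c\le\sigma_i^2\le C$.
\end{assumption}

Remark~\ref{rem:diag} explains why diagonality loses nothing relative to the theorems of \citet{ZZZ}.

\subsection{Missing data}

We observe the entrywise product $X^o=X\circ B$ and form $S_n^o=X^oX^{o\top}/n$. The entries $b_{ij}\sim{\rm Bernoulli}(p_iq_j)$ are independent of each other and of $Y$. Put $P=\diag(p_i)$ and $Q=\diag(q_j)$. Missingness is \emph{feature-specific} if $Q=I_n$, \emph{sample-specific} if $P=I_d$, and \emph{homogeneous} if $Q=I_n$ and $P=pI_d$. Define the noise weights $t_i=p_i\sigma_i^2$, $i\in[d]$.

\begin{assumption}\label{as:miss}
All $p_i$ and $q_j$ lie in $[c,1]$. At least $cd$ of the $t_i$ equal their maximum $t_{\max}$, and at least $cn$ of the $q_j$ equal their maximum $q_{\max}$.
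\end{assumption}

This holds for isotropic noise when the rates are constant on finitely many blocks of positive limiting proportions. The variables $z_{ij}=y_{ij}b_{ij}/\sqrt{p_iq_j}$ are independent and centered, with unit variance and bounded eighth moments. With $Z=[z_{ij}]$,
\begin{equation}\label{eq:model}
X^o=\Sigma^{1/2}(Y\circ B)=(\Sigma P)^{1/2}ZQ^{1/2}.
\end{equation}
Let $z_i\in\RR^n$ be the $i$-th row of $Z$, written as a column. We order the rows so that the factors come last:
\[
\Sigma P=\diag(t_1,\dots,t_{d-r},\theta_1,\dots,\theta_r),\qquad \theta_1\ge\dots\ge\theta_r>0 .
\]

\begin{remark}\label{rem:diag}
The first equality in \eqref{eq:model} is a hypothesis of all three theorems of \citet{ZZZ}, who derive it for diagonal $\Sigma$. Conversely, suppose that it holds. Taking the second moment of the difference of its two sides gives $\sum_k(\Sigma^{1/2})_{ik}^2\,\PP(b_{ij}\ne b_{kj})=0$ for all $i,j$. Hence an off-diagonal entry of $\Sigma^{1/2}$ can only join two fully observed rows. A rotation of those rows diagonalizes $\Sigma$, and it preserves isotropic noise, the law of $Y$, and the spectra of $S_n^o$ and $\Sigma P$.
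\end{remark}

\subsection{Identifiable factors}

One formula gives the thresholds for every pattern of missingness. Take $\gamma>0$ and two finitely supported probability measures $\pi_t,\pi_q$ on $(0,\infty)$, with largest atoms $t_{\max},q_{\max}$. For $0<\varphi<1/t_{\max}$, let $\Psi(\varphi)$ be the unique solution $x>q_{\max}R(\varphi)$ of
\begin{equation}\label{eq:Psi}
\int\frac{q}{x-qR(\varphi)}\,\pi_q({\rm d}q)=\varphi,
\qquad\text{where}\quad
R(\varphi)=\gamma\int\frac{t}{1-t\varphi}\,\pi_t({\rm d}t).
\end{equation}
The function $\Psi$ is analytic and tends to infinity at both ends of its domain. By Lemma~\ref{edge}, it has a unique minimizer.

\begin{definition}
The \emph{edge} of $(\gamma,\pi_t,\pi_q)$ is the minimum of $\Psi$. Its \emph{critical strength} is the reciprocal of the minimizer.
\end{definition}

We write $v_n$ and $\alpha_n$ for the edge and the critical strength of the empirical triple, which consists of $d/n$ and the empirical distributions of $(t_i)_{i\in[d]}$ and $(q_j)_{j\in[n]}$. We also set $\varphi_*=1/\alpha_n$. A factor is \emph{identifiable} when $\theta_\ell$ exceeds the critical strength.

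\section{Estimating the number of factors}\label{results}

For a threshold $v$, MATE is $\hat r(v,\epsilon_n)=N(S_n^o,v+\epsilon_n)$. Throughout, the margin is any sequence with
\begin{equation}\label{eq:margin}
\epsilon_n\to0,\qquad n^{2/3}\epsilon_n\to\infty .
\end{equation}

\subsection{Isotropic noise}

We first state the three theorems of \citet{ZZZ}, with their numbering. That paper treats the spikes as constants and does not distinguish proportions such as $d/n$ from their limits. The next assumption makes this convention explicit and allows some slack.

\begin{assumption}\label{as:iso}
We have $\Sigma_\varepsilon=\sigma^2I_d$, and each $\theta_\ell$ is fixed or tends to infinity. The rates take finitely many fixed values. The ratio $d/n$, and the proportion of rows or columns with each rate, are within $O(n^{-2/3})$ of positive limits.
\end{assumption}

In this subsection, $\pi_t$ and $\pi_q$ are the limiting distributions of the $t_i$ and the $q_j$, and Assumptions~\ref{as:dim}--\ref{as:miss} and \ref{as:iso} are in force.

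\subsubsection{Homogeneous missingness}

\begin{theorem}\label{thm1}
Let $P=pI_d$, $Q=I_n$ and $r_1=N(\Sigma,\sigma^2(1+\sqrt\gamma))$. Under \eqref{eq:margin},
\[
\PP\{\hat r(p\sigma^2(1+\sqrt\gamma)^2,\epsilon_n)=r_1\}\to1 .
\]
\end{theorem}

\subsubsection{Feature-specific heterogeneous missingness}

Let $\psi(\alpha)=\alpha+\gamma\int\alpha t(\alpha-t)^{-1}\pi_t({\rm d}t)$, and let $\alpha_+$ be the largest zero of $\psi'$.

\begin{theorem}\label{thm2}
Let $Q=I_n$ and $r_1=N(\Sigma P,\alpha_+)$. Under \eqref{eq:margin}, $\PP\{\hat r(\psi(\alpha_+),\epsilon_n)=r_1\}\to1$.
\end{theorem}

\subsubsection{Sample-specific heterogeneous missingness}

For ${\rm Im}\,\zeta>0$, the function $s_2(\zeta)$ is defined as the unique root with positive imaginary part of
\begin{equation}\label{eq:s2}
s=\int\frac{q}{-\zeta+q\gamma\sigma^2/(1+\sigma^2s)}\,\pi_q({\rm d}q).
\end{equation}
Let $\rho_\gamma$ be the law with Stieltjes transform $-1/\{\zeta(1+\sigma^2s_2(\zeta))\}$, and let $a_1$ be the right endpoint of its support. The identification threshold, written $s_2^{-1}(a_1)$ by \citet{ZZZ}, is $-1/s_2(a_1)$; compare equation (3.1) of \citet{DY21}.

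\begin{theorem}\label{thm3}
Let $P=I_d$ and $r_1=N(\Sigma,-1/s_2(a_1))$. Under \eqref{eq:margin}, $\PP\{\hat r(a_1,\epsilon_n)=r_1\}\to1$.
\end{theorem}

\begin{remark}
A threshold computed from limits requires some condition on the rate of convergence. Take complete data, $r=0$, $d=\lfloor\gamma n+\sqrt n\rfloor$ and $\epsilon_n=n^{-3/5}$. By \citet{J01}, $\lambda_1(S_n^o)=\sigma^2(1+\sqrt{d/n})^2+O_p(n^{-2/3})$, which exceeds $\sigma^2(1+\sqrt\gamma)^2+\epsilon_n$ with probability tending to one. The next theorem uses $v_n$ and needs no rate.
\end{remark}

\subsection{General diagonal noise}

The three theorems are special cases of the following one, in which the factor strengths may depend on $n$.

\begin{theorem}\label{thm4}
Suppose that Assumptions~\ref{as:dim}--\ref{as:miss} and \eqref{eq:margin} hold. Let $r_1\in\{0,\dots,r\}$ satisfy
\begin{equation}\label{eq:spikes}
\frac{\theta_\ell-\alpha_n}{\sqrt{\epsilon_n}}\to\infty\quad(\ell\le r_1),
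\qquad
\frac{(\theta_\ell-\alpha_n)_+}{\sqrt{\epsilon_n}}\to0\quad(\ell>r_1).
\end{equation}
Then $\PP\{\hat r(v_n,\epsilon_n)=r_1\}\to1$.
\end{theorem}

\subsection{The barrier estimate}

The proof follows the soft spectral edge of \citet{SV13}.

\begin{definition}
For a symmetric matrix $A$ and a level $\varphi>0$, the \emph{barrier} $u(A,\varphi)$ is the unique $u>\lambda_1(A)$ with $\tr(uI-A)^{-1}=\varphi$. We write $G(A,\varphi)=(u(A,\varphi)I-A)^{-1}$.
\end{definition}

The barrier is nondecreasing in $A$ and strictly decreasing in $\varphi$, and $G(A,\varphi)$ is positive definite. Adding $t_iz_iz_i^\top$ to $A$ will move the barrier by about $h_i(\varphi)=t_i/(1-t_i\varphi)$, as the additivity of the $R$-transform in free probability suggests. For $0\le k\le d$, we therefore define the partial sums and their predicted barriers by
\begin{equation}\label{eq:process}
A_k=-nv_nQ^{-1}+\sum_{i\le k}t_iz_iz_i^\top,
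\qquad
\kappa_k(\varphi)=u(A_0,\varphi)+\sum_{i\le k}h_i(\varphi).
\end{equation}
These matrices are not divided by $n$, so the scale $n^{-2/3}$ becomes $n^{1/3}$.

\begin{lemma}\label{track}
Suppose that Assumptions~\ref{as:dim}--\ref{as:miss} hold. Let $\varphi=\varphi_*-\delta$, where $\delta\to0$ and $n\delta^3\to\infty$. With probability $1-O((n\delta^3)^{-1/6})$, for all $0\le k\le d$,
\[
|u(A_k,\varphi)-\kappa_k(\varphi)|\le n^{1/3},
\qquad
\tr G(A_k,\varphi)^2\le\frac{C}{n\delta}.
\]
\end{lemma}

The idea is as follows. The error in one step is governed by $\tr G^2$ and $\tr G^3$, and these traces can be read from the first and second differences of three neighboring barriers. As long as all three barriers follow their predictions, the next step is therefore accurate for all three. The accumulated error is then too small to move any of them away from its prediction.

\section{Conclusion and discussion}\label{conclusion}

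The consistency of MATE follows from rank-one updates and a second-moment bound for a martingale. After \eqref{eq:model}, the proof uses only that the $z_{ij}$ are independent and standardized, with bounded eighth moments. The multiplicity of $t_{\max}$ is used only to obtain $t_{\max}\varphi_*\le1-c$. Theorem~\ref{thm4} thus also holds for anisotropic noise under this inequality, which for $Q=I_n$ is the regularity condition of \citet{EK07}.

Two matters lie outside this paper. First, for $r=0$ we obtain $(\lambda_1(S_n^o)-v_n)_+=O_p(n^{-2/3})$. This answers the question of \citet{CT18} for upper deviations in the present model, but gives neither a matching lower bound nor a limit law. Second, masking a nondiagonal $\Sigma$ generally violates \eqref{eq:model} and changes the effective spikes; see \citet{CLYZ} for that setting.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

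\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of Main Results}

\begin{proof}[Proof of Theorems~\ref{thm1}--\ref{thm3}]
Let $v$ and $\alpha$ be the edge and the critical strength of the limiting triple. If $Q=I_n$, then $\Psi(\varphi)=1/\varphi+R(\varphi)=\psi(1/\varphi)$. Since $\psi$ is strictly convex on $(t_{\max},\infty)$, we get $(v,\alpha)=(\psi(\alpha_+),\alpha_+)$. If also $P=pI_d$, this pair is $(p\sigma^2(1+\sqrt\gamma)^2,\,p\sigma^2(1+\sqrt\gamma))$. If $P=I_d$, it is $(a_1,-1/s_2(a_1))$ by Lemma~\ref{edge}(b). As $t_{\max}<\alpha$, each theorem concerns $\hat r(v,\epsilon_n)$ and $r_1=\sharp\{\ell:\theta_\ell>\alpha\}$.

By Lemma~\ref{edge}(a), $v_n-v$ and $\alpha_n-\alpha$ are $O(n^{-2/3})$. Hence the margin $\epsilon_n+v-v_n$ satisfies \eqref{eq:margin} and \eqref{eq:spikes}, even when some $\theta_\ell$ equals $\alpha$. Apply Theorem~\ref{thm4} with this margin.
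\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Put $W=(z_{d-r+1},\dots,z_d)$, $\Theta=\diag(\theta_1,\dots,\theta_r)$ and $A=A_{d-r}+W\Theta W^\top$. By \eqref{eq:model},
\[
X^{o\top}X^o-n(v_n+\epsilon_n)I=Q^{1/2}(A-n\epsilon_nQ^{-1})Q^{1/2}.
\]
Since $I\preceq Q^{-1}\preceq CI$, Sylvester's law of inertia gives
\begin{equation}\label{eq:sandwich}
N(A,Cn\epsilon_n)\le\hat r(v_n,\epsilon_n)\le N(A,n\epsilon_n).
\end{equation}

Fix $\beta>0$ and take $\delta=\beta\sqrt{\epsilon_n}$, so that $\delta\to0$ and $n\delta^3\to\infty$. Let $\varphi=\varphi_*-\delta$, $u=u(A_{d-r},\varphi)$ and $G=G(A_{d-r},\varphi)$. By Lemmas~\ref{track} and \ref{profile}, with probability tending to one,
\begin{equation}\label{eq:end}
u=\kappa_d(\varphi)+O(n^{1/3})\asymp n\delta^2=\beta^2n\epsilon_n,
\qquad
\tr G^2\le\frac C{n\delta}=o(\delta^2).
\end{equation}
The constants in $\asymp$ do not depend on $\beta$.

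We count the eigenvalues above $u$ by the usual reduction to an $r\times r$ matrix \citep[see, e.g.,][]{BGN}. The matrix $A-uI=W\Theta W^\top-G^{-1}$ is congruent to $VV^\top-I$, where $V=G^{1/2}W\Theta^{1/2}$. Since $VV^\top$ and $V^\top V$ have the same nonzero eigenvalues,
\[
N(A,u)=N(V^\top V,1)=N(W^\top GW-\Theta^{-1},0).
\]
The columns of $W$ are independent of each other and of $G$. Given $G$, each entry of $W^\top GW-\varphi I_r$ has second moment at most $C\tr G^2$. On the diagonal this follows from Lemma~\ref{quad}, and off the diagonal the moment equals $\tr G^2$. Hence, by \eqref{eq:end},
\[
W^\top GW-\Theta^{-1}=\diag\big(\alpha_n^{-1}-\theta_\ell^{-1}-\delta\big)_{\ell\in[r]}+o_p(\delta).
\]
By \eqref{eq:spikes} and $\alpha_n\asymp1$, the displayed diagonal entries are eventually at least $\delta$ for $\ell\le r_1$ and at most $-\delta/2$ for $\ell>r_1$. Thus $\PP\{N(A,u)=r_1\}\to1$ for each fixed $\beta$.

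For a small $\beta$, \eqref{eq:end} gives $u\le n\epsilon_n$, and \eqref{eq:sandwich} yields $\hat r\le r_1$. For a large $\beta$, it gives $u\ge Cn\epsilon_n$, and \eqref{eq:sandwich} yields $\hat r\ge r_1$. Both hold with probability tending to one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{track}]
Put $\eta=n^{-1/3}$ and $m_k=n\delta+d-k$. Then $\delta/\eta\to\infty$, and $n^{2/3}\le m_k\le Cn$ for large $n$. Take the levels $(\varphi_1,\varphi_2,\varphi_3)=(\varphi+\eta,\varphi,\varphi-\eta)$, and call $k$ \emph{good} if
\[
|u(A_k,\varphi_j)-\kappa_k(\varphi_j)|\le\eta^{-1},\qquad j=1,2,3.
\]
By Lemma~\ref{profile}, the first differences of $\kappa_k$ at these levels are $\asymp\eta m_k$, and the second difference is $O(n\eta^2)=O(\eta^{-1})$. Since $\eta m_k\ge(\delta/\eta)\eta^{-1}\gg\eta^{-1}$, the same is true of the three barriers when $k$ is good. Lemma~\ref{three} with $w=\eta m_k$ then gives
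\begin{equation}\label{eq:traces}
\tr G(A_k,\varphi_j)^2\asymp m_k^{-1},\qquad \tr G(A_k,\varphi_j)^3\le Cnm_k^{-3},\qquad j=1,2,3.
\end{equation}
It therefore suffices to show that all $k$ are good with the stated probability.

Let $\tau$ be the first $k$ that is not good, or $\tau=d$ if there is none. This is a stopping time, and the errors at $k=0$ are zero. Fix $j$. For $k<\tau$, \eqref{eq:traces} allows us to apply Lemma~\ref{step} to the step from $A_k$ to $A_{k+1}$ at level $\varphi_j$, conditionally on $z_1,\dots,z_k$. Call the resulting variables $M_k$ and $\mathcal E_k$, and set both to zero for $k\ge\tau$. By a union bound, outside an event of probability $O(n^{-1/3})$,
\begin{equation}\label{eq:sum}
|u(A_\tau,\varphi_j)-\kappa_\tau(\varphi_j)|\le\Big|\sum_{k<d}M_k\Big|+\sum_{k<d}\mathcal E_k .
\end{equation}
The $M_k$ are martingale differences, so the expectation of the right side is at most
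\[
Cn^{2/3}\Big\{\Big(\sum_{k<d}m_k^{-2}\Big)^{1/2}+\sum_{k<d}m_k^{-3/2}\Big\}
\le\frac{Cn^{2/3}}{\sqrt{n\delta}}=C\eta^{-1}(n\delta^3)^{-1/6}.
\]
If some $k$ is not good, the left side of \eqref{eq:sum} exceeds $\eta^{-1}$ for one of the three values of $j$. By Markov's inequality, this has probability $O((n\delta^3)^{-1/6}+n^{-1/3})=O((n\delta^3)^{-1/6})$.
\end{proof}

\section{Technical lemmas}

\begin{lemma}[Three barriers]\label{three}
Let $u_1<u_2<u_3$ be the barriers of a symmetric matrix $A$ at the positive levels $\varphi+\eta$, $\varphi$, $\varphi-\eta$, and let $G_j=(u_jI-A)^{-1}$. Suppose that
\[
u_2-u_1\asymp w,\qquad u_3-u_2\asymp w,\qquad |u_1-2u_2+u_3|\le C/\eta .
\]
Then $\tr G_j^2\asymp\eta/w$ and $\tr G_j^3\le C/w^3$ for $j=1,2,3$, with constants depending only on those in the hypotheses.
\end{lemma}

\begin{proof}
The identity $G_i-G_j=(u_j-u_i)G_iG_j$ gives $\tr G_1G_2=\eta/(u_2-u_1)$ and $\tr G_2G_3=\eta/(u_3-u_2)$. Applying it once more,
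\[
\tr G_1G_2G_3=\frac{\tr G_1G_2-\tr G_2G_3}{u_3-u_1}
=\frac{\eta\,(u_1-2u_2+u_3)}{(u_2-u_1)(u_3-u_2)(u_3-u_1)}\le\frac C{w^3}.
\]
Let $g=u_1-\lambda_1(A)$. Every eigenvalue of $A$ contributes a positive amount to this trace, and the largest contributes at least $g^{-1}(g+Cw)^{-2}$. Hence $g\ge cw$, and so
\[
G_3\preceq G_2\preceq G_1\preceq\Big(1+\frac{u_3-u_1}{g}\Big)G_3\preceq CG_3 .
\]
These matrices commute. Therefore $\tr G_j^2\asymp\tr G_1G_2$ and $\tr G_j^3\asymp\tr G_1G_2G_3$.
\end{proof}

The next lemma is the fourth-moment case of Lemma B.26 in \citet{BS10}.

\begin{lemma}[Quadratic forms]\label{quad}
Let $z$ have independent centered entries with unit variance and eighth moments at most $C_0$. For every deterministic symmetric matrix $V$, $\|z^\top Vz-\tr V\|_4\le C(\tr V^2)^{1/2}$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{lemma}[One update]\label{step}
Let $z\in\RR^n$ be as in Lemma~\ref{quad}, let $0<t\le C$ and $1-t\varphi\ge c$, and put $h=t/(1-t\varphi)$. Let $A$ be deterministic, and suppose that $G=G(A,\varphi)$ satisfies $\tr G^2\asymp m^{-1}$ and $\tr G^3\le Cnm^{-3}$, where $n^{2/3}\le m\le Cn$. Then there are random variables $M$ and $\mathcal E\ge0$, functions of $z$, with
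\[
\EE M=0,\qquad \EE M^2\le Cn^{4/3}m^{-2},\qquad \EE\mathcal E\le Cn^{2/3}m^{-3/2},
\]
such that, with probability at least $1-Cn^{-4/3}$,
\[
|u(A+tzz^\top,\varphi)-u(A,\varphi)-h-M|\le\mathcal E .
\]
\end{lemma}

\begin{proof}
Write $T_j=\tr G^j$ and $\rho=T_3/T_2\le Cn/m^2\le Cn^{-1/3}$. Define
\[
\xi=z^\top Gz-\varphi,\qquad \omega=z^\top G^2z/T_2,\qquad \nu=z^\top G^3z/T_2 .
\]
Then $\EE\xi=0$ and $\EE\omega=1$. Since $T_4\le T_3^{4/3}$ and $T_6\le T_3^2$, Lemma~\ref{quad} gives
\begin{equation}\label{eq:moments}
\|\xi\|_4\le Cm^{-1/2},\qquad \|\omega-1\|_4\le Cn^{2/3}/m\le C,\qquad \|\nu\|_4\le C\rho .
\end{equation}

Let $\Delta\ge0$ be the increment of the barrier, and let $H=(G^{-1}+\Delta I)^{-1}$. By definition, $H^{-1}-tzz^\top$ is positive definite and its inverse has trace $\varphi=\tr G$. The Sherman--Morrison formula and $G-H=\Delta GH$ turn this into
\begin{equation}\label{eq:SM}
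\Delta\,(1-tz^\top Hz)=t\,\frac{z^\top H^2z}{\tr GH}.
\end{equation}
In an eigenbasis of $G$, we have
\[
G-\Delta G^2\preceq H\preceq G,\qquad
G^2-2\Delta G^3\preceq H^2\preceq G^2,\qquad
\frac{T_2}{1+\Delta\rho}\le\tr GH\le T_2,
\]
where the lower bound on $\tr GH$ is the Cauchy--Schwarz inequality $T_2^2\le(T_2+\Delta T_3)\tr GH$. Put $D=1-t\varphi-t\xi$. Substituting these bounds in \eqref{eq:SM} gives
\begin{equation}\label{eq:twosided}
-2t\Delta\nu-t\Delta^2\omega T_2\le\Delta D-t\omega\le t\Delta\omega\rho .
\end{equation}

Consider the event on which $t|\xi|$ and $t\omega\rho$ are both at most $(1-t\varphi)/3$. By \eqref{eq:moments}, it fails with probability at most $C(m^{-2}+\rho^4)\le Cn^{-4/3}$. On this event $D\ge D-t\omega\rho\ge c$, so the upper bound in \eqref{eq:twosided} gives $\Delta\le C\omega$. Inserting this in both bounds,
\[
\Delta=\frac{t\omega}{D}+O(\omega^2\rho+\omega\nu+\omega^3T_2),
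\qquad\text{where}\quad
\frac tD=h+h^2\xi+h^2\xi^2\frac tD .
\]
Thus $|\Delta-h-M|\le\mathcal E$ on this event, where we define on the whole probability space
\[
M=h(\omega-1)+h^2\xi,\qquad
\mathcal E=C\big(|\omega-1||\xi|+\omega\xi^2+\omega^2\rho+\omega\nu+\omega^3T_2\big).
\]
The variable $M$ is centered. By \eqref{eq:moments} and H\"older's inequality,
\[
\EE M^2\le C\big(n^{4/3}m^{-2}+m^{-1}\big),\qquad
\EE\mathcal E\le C\big(n^{2/3}m^{-3/2}+m^{-1}+nm^{-2}\big).
\]
In each bound the first term dominates up to a constant, because $n^{2/3}\le m\le Cn$.
\end{proof}

The last two lemmas concern only the deterministic thresholds. For a triple $(\gamma,\pi_t,\pi_q)$ and $x>0$, let $w(x,\varphi)>-x/q_{\max}$ solve $\int(w+x/q)^{-1}\pi_q({\rm d}q)=\varphi$, and put
\[
F(x,\varphi)=w(x,\varphi)+R(\varphi).
\]
By \eqref{eq:Psi}, $F(x,\varphi)=0$ exactly when $x=\Psi(\varphi)$. With $\mu_j=\int(w+x/q)^{-j}\pi_q({\rm d}q)$, implicit differentiation gives
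\begin{equation}\label{eq:w}
\partial_xw<0,\qquad \partial_\varphi w=-1/\mu_2,\qquad \partial_\varphi^2w=2\mu_3/\mu_2^3 .
\end{equation}
In particular, $\partial_xF<0$ and $\partial_\varphi^2F>0$.

\begin{lemma}[The edge]\label{edge}
(a) The function $\Psi$ has a unique minimizer $\bar\varphi$. With $v=\Psi(\bar\varphi)$, the pair $(v,\bar\varphi)$ is the only solution of $F=\partial_\varphi F=0$. It depends smoothly on $\gamma$ and on the positive masses of the atoms.

(b) If $\pi_t$ is the point mass at $\sigma^2$, then $a_1=v$ and $s_2(a_1)=-\bar\varphi$.
\end{lemma}

\begin{proof}
(a) By convexity, $F=\partial_\varphi F=0$ at $(x,\varphi)$ if and only if $F(x,\cdot)\ge0$ with equality at $\varphi$. Since $F$ decreases in $x$, this says that $\Psi\ge x$ with equality at $\varphi$. Strict convexity gives uniqueness. The Jacobian of the system at the solution is $\partial_xF\,\partial_\varphi^2F\ne0$, which gives smoothness.

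(b) We argue as in \citet{SC95}. For $\varphi<\bar\varphi$ and $x=\Psi(\varphi)>v$, we have $F(x,\bar\varphi)<0=F(x,\varphi)$. Convexity gives $\partial_\varphi F(x,\varphi)<0$, and hence $\Psi'(\varphi)<0$. So $\Psi:(0,\bar\varphi)\to(v,\infty)$ has an analytic inverse $\chi$ with $\chi'<0$. Equation \eqref{eq:s2} is \eqref{eq:Psi} with $(x,\varphi)=(\zeta,-s)$. Near each point of $(v,\infty)$, the continuation of $-\chi$ therefore solves \eqref{eq:s2}. It has positive imaginary part for ${\rm Im}\,\zeta>0$, so it equals $s_2$.

It follows that the Stieltjes transform of $\rho_\gamma$ extends analytically to $(v,\infty)$, with the real values $-1/\{x(1-\sigma^2\chi(x))\}$. Thus $\rho_\gamma$ has no mass there. Since $\Psi'(\bar\varphi)=0$, the derivative of the transform is unbounded as $x\downarrow v$, so $v$ lies in the support. Finally, $s_2(x)=-\chi(x)\to-\bar\varphi$ as $x\downarrow v$.
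\end{proof}

\begin{lemma}[The predicted barriers]\label{profile}
Suppose that Assumptions~\ref{as:dim}--\ref{as:miss} hold. Then $c\le t_{\max}\varphi_*\le1-c$. Moreover, uniformly in $\varphi\in[\varphi_*/2,\varphi_*]$, $i\in[d]$ and $0\le k\le d$,
\[
h_i(\varphi)\asymp1,\quad
\kappa_k''(\varphi)\asymp n,\quad
-\kappa_k'(\varphi)\asymp n(\varphi_*-\varphi)+d-k,\quad
\kappa_d(\varphi)\asymp n(\varphi_*-\varphi)^2 .
\]
\end{lemma}

\begin{proof}
For the empirical triple, $u(A_0,\varphi)=nw(v_n,\varphi)$ and $\kappa_d(\varphi)=nF(v_n,\varphi)$. Lemma~\ref{edge}(a) gives $\kappa_d(\varphi_*)=\kappa_d'(\varphi_*)=0$.

The function $q\mapsto(w+v_n/q)^{-1}$ has mean $\varphi$ under $\pi_q$ and is largest at $q_{\max}$, which has mass at least $c$. It is therefore at most $\varphi/c$. Together with Jensen's inequality, this gives $\mu_j\asymp\varphi^j$ for $j=2,3$. By \eqref{eq:w}, $-\partial_\varphi w\asymp\varphi^{-2}$ and $\partial_\varphi^2w\asymp\varphi^{-3}$.

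Since $h_i'=h_i^2$, the equation $\kappa_d'(\varphi_*)=0$ and the multiplicity of $t_{\max}$ yield
\[
\varphi_*^{-2}\asymp\frac1n\sum_{i\le d}h_i(\varphi_*)^2\asymp\frac{t_{\max}^2}{(1-t_{\max}\varphi_*)^2}.
\]
Hence $t_{\max}\varphi_*$ is bounded away from $0$ and $1$. On $[\varphi_*/2,\varphi_*]$ we then have $\varphi\asymp1$, $h_i\asymp1$ and $\kappa_k''=n\partial_\varphi^2w+2\sum_{i\le k}h_i^3\asymp n$. Integrating $\kappa_d''$ from $\varphi_*$ gives the estimates for $\kappa_d'$ and $\kappa_d$. The remaining one follows from $-\kappa_k'=-\kappa_d'+\sum_{i>k}h_i^2$.
\end{proof}

\end{document}
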